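# The Exact Adversarial Information Gap of Token-Level Information Bottlenecks

Claude

*Autonomous unpublished manuscript*

## Abstract

Information bottleneck regularizers are used to protect language models against word substitutions. The robustness theorem behind InfoBERT bounds the gap $I(Y;T)-I(Y;T')$ between benign and adversarial label information by the token informations $I(X_i;T_i)$ and $I(X_i';T_i')$. That bound has an additive constant and grows polynomially with the number of possible feature sequences. We determine the optimal bound, both for deterministic embeddings and for embeddings with Gaussian noise. For noisy embeddings and mean-square attack budgets, we find the exact range of the gap for every sentence length, dimension, attack radius and value of the token informations. In particular, an attack of radius $\epsilon$ at noise level $\sigma$ removes at most $(\sqrt2\,\epsilon/\sigma)\sum_i I(X_i;T_i)^{1/2}$ nats, and the constant is optimal. For tasks with $K$ labels, we determine the worst-case loss up to universal constants.

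## 1 Introduction

Pre-trained language models can be misled by replacing a few words with nearby words. One defense is to compress the word-level features, so that less information is exposed to the attacker. Wang et al. (2021) build InfoBERT on this idea and support it with an adversarial robustness bound, their Theorem 3.2. Let $T,T'$ be the deterministic features of benign and adversarial sentences $X,X'$ of length $n$, with finite support $\mathcal T$. Write $R_i=I(X_i;T_i)$ and $R_i'=I(X_i';T_i')$. Their bound is

$$
|I(Y;T)-I(Y;T')|\le B_0+\sum_{i=1}^n\Big[|\mathcal T|^{1/2}\big(B_1R_i^{1/2}+B_3R_i'^{1/2}\big)+|\mathcal T|^{3/4}\big(B_2R_i^{1/4}+B_4R_i'^{1/4}\big)\Big].\tag{1}
$$

This leaves open how much robustness compression provides. The size $|\mathcal T|$ can be exponential in $n$, and the constants in the proof involve the reciprocal of the smallest sentence probability. The term $B_0$ remains even under total compression. Moreover, (1) does not apply to the Gaussian encoder through which InfoBERT computes its regularizer (their Appendix A.1), since that encoder has infinite support.

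We make three contributions.

- (*i*) We prove a bound that covers deterministic and Gaussian encoders and has no support size, additive constant or distribution-dependent coefficient (Theorem 3.1).
- (*ii*) We show that this bound, its dimension-free form and its refinement for deterministic encoders are exact, constants included (Theorem 4.1).
- (*iii*) We find the order of the worst-case loss when the number of labels is restricted (Theorem 4.2).

## 2 Related Work

**Information Bottleneck and Robustness.** Alemi et al. (2017) and Zhang et al. (2022) report that bottleneck training improves robustness. Korshunova et al. (2021) find that some such gains are overestimated. Pensia et al. (2020) measure the robustness of features by Fisher information. Zhu et al. (2020) study the worst-case decrease of $I(X;T)$ over a Wasserstein ball and derive lower bounds on adversarial risk. Randomized smoothing (Cohen et al., 2019) uses Gaussian noise to certify individual predictions. The closest result to ours is (1), whose proof resembles the generalization analysis of Shamir et al. (2010). We know of no later sharpening of it.

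**Continuity of Information.** Mutual information in Gaussian noise is Wasserstein-continuous, with constants that depend on second moments (Wu and Verdú, 2012; Polyanskiy and Wu, 2016; Barbier et al., 2019, Proposition 14). Goldfeld et al. (2022, Lemma 1) remove the dependence on moments by proving $h(\mu)-h(\nu)\le\sqrt{J(\nu)}\,W_2(\mu,\nu)$, where $J$ is Fisher information. Applied to both entropies in $I(Y;T)$, this bounds our gap by $2n\sqrt d\,\epsilon/\sigma$ in embedding dimension $d$. These estimates do not involve the compression level $R_i$. Ours does, and even without compression it gives the optimal value $nd\operatorname{arsinh}(\epsilon/(2\sigma\sqrt d))\le n\sqrt d\,\epsilon/(2\sigma)$.

Our proof differentiates information along a path, as in Guo et al. (2005), and uses the inequality of Stam (1959). Combining transport with a change of noise level is familiar from proofs of Harnack and HWI inequalities (Bakry et al., 2015; see Courtade and Fathi, 2023, for Y. Wu's argument). The new ingredient is the comparison inequality of Lemma A.2.

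## 3 The Adversarial Information Gap

We first fix the threat model. Logarithms are natural, and $x_+=\max(x,0)$. Sentences $X=[X_1;\dots;X_n]$ and $X'=[X_1';\dots;X_n']$ use a finite vocabulary $\mathcal V$, and the label $Y$ takes finitely many values. The joint law of $(Y,X,X')$ is arbitrary. Thus tokens may be dependent, and the attack may be random and may depend on the label.

Given an embedding $f:\mathcal V\to\mathbb R^d$ and $\sigma\ge0$, set

$$
U_i=f(X_i),\qquad U_i'=f(X_i'),\qquad T_i=U_i+\sigma G_i,\qquad T_i'=U_i'+\sigma G_i'.
$$

The $G_i,G_i'$ are standard Gaussian vectors, independent of each other and of $(Y,X,X')$. The setting of (1) is $\sigma=0$.

**Definition 3.1** (Bounded Attacks). Let $\epsilon>0$. The attack is *$\epsilon$-bounded* if $\|U_i-U_i'\|_2\le\epsilon$ almost surely for all $i$. It is *$\epsilon$-bounded in mean square* if $\mathbb E\|U_i-U_i'\|_2^2\le\epsilon^2$ for all $i$.

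The first condition is that of Wang et al., and it implies the second. They also require a classifier to be fooled, which our bounds do not need. Throughout,

$$
\Delta=I(Y;T)-I(Y;T'),\qquad R_i=I(X_i;T_i),\qquad R_i'=I(X_i';T_i').
$$

### 3.1 The Robustness Bound

For $\sigma>0$, let $\delta=\epsilon/(\sigma\sqrt d)$ and $\gamma=\operatorname{arsinh}(\delta/2)$. Given $R,R'$, put $P=e^{2R/d}-1$ and $P'=e^{2R'/d}-1$, and define

$$
w_d(R,R')=\begin{cases}
\dfrac d2\operatorname{arcosh}\Big[\cosh\dfrac{R+R'}d-\dfrac{(P+P'-\delta^2)_+^2}{8\,e^{(R+R')/d}}\Big], & |P-P'|<\delta\sqrt{4+\delta^2},\\[3mm]
d\gamma-\dfrac{|R-R'|}2, & \text{otherwise.}
\end{cases}\tag{2}
$$

For $\sigma=0$, let $w_d(R,R')=(R+R')/2$, the limit of (2) as $\delta\to\infty$.

**Theorem 3.1** (Exact Adversarial Robustness Bound). *Let $\sigma\ge0$, and let the attack be $\epsilon$-bounded in mean square. Then each $w_d(R_i,R_i')$ is well defined, and*

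$$
\Big|\Delta-\frac12\sum_{i=1}^n(R_i-R_i')\Big|\le\sum_{i=1}^n w_d(R_i,R_i').\tag{3}
$$

The proof replaces one token at a time. It moves the embedding linearly from its benign to its adversarial value, while the noise variance rises and falls along a parabola. Along this path, a weighted difference of label and non-label information grows at least as fast as it does for Gaussian embeddings. Formula (2) comes from a $2\times2$ eigenvalue problem for those embeddings. All proofs are in the appendix.

The bound simplifies when the dimension is ignored. Let $\rho=\epsilon^2/(2\sigma^2)$ and

$$
w_\infty(R,R')=\tfrac12\sqrt{(R+R')^2-(R+R'-\rho)_+^2}.
$$

**Corollary 3.2** (Simplified Bounds). *In Theorem 3.1, let $\sigma>0$. Then $|\sqrt{R_i}-\sqrt{R_i'}|\le\sqrt\rho$ for all $i$, and*

$$
\Big|\Delta-\frac12\sum_{i=1}^n(R_i-R_i')\Big|\le\sum_{i=1}^n w_\infty(R_i,R_i').\tag{4}
$$

*In terms of benign quantities alone,*

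$$
\Delta\le\sum_{i=1}^n\min\Big\{R_i-\big(\sqrt{R_i}-\sqrt\rho\big)_+^2,\ d\gamma\Big\}\le\frac{\sqrt2\,\epsilon}{\sigma}\sum_{i=1}^n\sqrt{R_i}.\tag{5}
$$

*The same bounds hold for $-\Delta$ with $R_i'$ in place of $R_i$.*

Inequality (5) holds for all attacks at once and tends to zero with either $\epsilon$ or the $R_i$. For $d=1024$ and $30{,}000$ vocabulary items, the Fisher information estimate of Section 2 gives $64\,\epsilon/\sigma$ per token. Since $R_i\le\log|\mathcal V|$, inequality (5) gives less than $4.6\,\epsilon/\sigma$ before any compression.

The two token informations play different roles. The upper endpoint $\frac12(R-R')+w_\infty(R,R')$ is nonincreasing in $R'$. Hence lowering $I(X_i';T_i')$ at fixed $I(X_i;T_i)$ does not reduce the dimension-free worst-case loss, although (1) suggests that it should.

### 3.2 Deterministic Encoders

For $\sigma=0$, Theorem 3.1 reads $-\sum_iR_i'\le\Delta\le\sum_iR_i$. Since $R_i,R_i'\le\log|\mathcal T|$, inequality (1) holds with

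$$
B_0=B_2=B_4=0,\qquad B_1=B_3=1,\qquad\text{and }\log|\mathcal T|\text{ in place of }|\mathcal T|.
$$

Wang et al. estimate $B_0$ by $n\log k$, where $k$ counts the substitutes of a word. An elementary argument gives the optimal bound with this parameter included.

**Theorem 3.3** (Deterministic Bound). *Let $\sigma=0$, and let the attack be $\epsilon$-bounded. Suppose that each point of $f(\mathcal V)$ is within distance $\epsilon$ of at most $k$ points of $f(\mathcal V)$, itself included. Then $|R_i-R_i'|\le\log k$ for all $i$, and*

$$
\Big|\Delta-\frac12\sum_{i=1}^n(R_i-R_i')\Big|\le\sum_{i=1}^n\min\Big\{\frac{R_i+R_i'}2,\ \log k-\frac{|R_i-R_i'|}2\Big\}.\tag{6}
$$

In particular $|\Delta|\le n\log k$. The counting term and the information terms, which (1) adds together, each suffice alone.

## 4 Tightness

### 4.1 Matching Constructions

An *instance* consists of a finite vocabulary, an embedding and a law of $(Y,X,X')$.

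**Theorem 4.1** (Exactness). *Fix $n\ge1$ and $\epsilon>0$.*

*(a) Fix $d$ and $\sigma>0$. Let $(R_i,R_i')_{i\le n}$ be the token informations of some instance that is $\epsilon$-bounded in mean square, and let $\Delta_0$ be any value allowed by (3). There is a sequence of such instances, in dimension $d$, whose token informations converge to $(R_i,R_i')_{i\le n}$ and whose gaps converge to $\Delta_0$.*

*(b) Fix $\sigma>0$ and nonnegative numbers with $|\sqrt{R_i}-\sqrt{R_i'}|\le\sqrt\rho$. The same conclusion holds for every $\Delta_0$ allowed by (4), with $\epsilon$-bounded attacks and growing dimension.*

*(c) Let $\sigma=0$. Fix $d$, $k$ and nonnegative numbers with $|R_i-R_i'|\le\log k$. Both endpoints of (6) are attained under the hypotheses of Theorem 3.3.*

So no continuous bound in the same variables improves (3), (4) or (6) at any feasible point. Taking $\sqrt{R_i'}=\sqrt{R_i}-\sqrt\rho$ in (b) gives a loss of $2\sqrt{\rho R_i}-\rho$ per token. Letting $\rho/R_i\to0$ shows that the constant $\sqrt2$ in (5) is optimal.

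### 4.2 Analysis of the Number of Labels

The constructions above use many labels, whereas tasks such as natural language inference have few. Fix $\sigma>0$. Let $\Gamma$ be the supremum of $\Delta$ over all dimensions and all $\epsilon$-bounded instances of length $n$ with at most $K$ labels and $R_i\le R$ for every $i$.

**Theorem 4.2** (Finitely Many Labels). *For all $n\ge1$, $K\ge2$ and $R,\rho>0$,*

$$
\Gamma\asymp\min\big\{nR,\ n\sqrt{\rho R},\ \log K,\ \sqrt{n\rho}\,\log K\big\},
$$

*where $\asymp$ denotes equality up to universal constant factors.*

When $n\rho\le1\le nR$, this becomes $\Gamma\asymp\sqrt{n\rho}\,\min\{\sqrt{nR},\log K\}$. Against such attacks, compression improves the order of the worst-case loss only after the total budget $nR$ falls below the order of $\log^2K$.

## 5 Conclusion

We have determined the optimal form of the InfoBERT robustness bound for deterministic and Gaussian encoders. With noise, the result is exact in each dimension for mean-square budgets, and exact over all dimensions for almost-sure budgets. We do not determine the exact range for almost-sure budgets in a fixed dimension, or the constants in Theorem 4.2. Like (1), our results concern the label information in the features, rather than the accuracy of a particular classifier.

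## A Appendix: Proofs

### A.1 Proof of Theorem 3.1

The proof rests on three lemmas. The first reduces the problem to one token.

**Lemma A.1.** *Let $C_i=(T_1',\dots,T_{i-1}',T_{i+1},\dots,T_n)$. Then*

$$
\Delta=\sum_i\big[I(Y;T_i\mid C_i)-I(Y;T_i'\mid C_i)\big].
$$

*Moreover, $0\le I(Y;T_i\mid C_i)\le R_i$ and $0\le I(Y;T_i'\mid C_i)\le R_i'$.*

*Proof.* The $i$-th summand equals $I(Y;C_i,T_i)-I(Y;C_i,T_i')$, so the sum telescopes. The Markov chain $(Y,C_i)\to X_i\to T_i$ gives $I(Y;T_i\mid C_i)\le I(Y,C_i;T_i)\le R_i$. The primed bound follows in the same way. ∎

This settles $\sigma=0$. For $\sigma>0$, rescale so that $\sigma=1$, fix a token and drop its index. Put

$$
r=R/d,\qquad A=I(Y;T\mid C)/d,\qquad B=r-A,
$$

and define $r',A',B'$ from $T'$. Below we use only that $U,U'$ take finitely many values, that $\mathbb E\|U-U'\|_2^2\le d\delta^2$, and that the noise is independent of $(Y,C,U,U')$. These hypotheses are symmetric in $U$ and $U'$, so it suffices to show

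$$
A-A'-\tfrac12(r-r')\le w_d(R,R')/d.\tag{7}
$$

For vectors $u=(p,q)$ and $u'=(p',q')$ in $\mathbb R^2$, define

$$
r_*=\tfrac12\log(1+p^2+q^2),\qquad B_*=\tfrac12\log(1+q^2),\qquad A_*=r_*-B_*,
$$

and likewise $r_*',B_*',A_*'$. These are the values of $r,B,A$ when $U=p\xi+q\zeta$ for independent standard Gaussian vectors $\xi,\zeta$, with $Y=\xi$ and $C$ constant.

**Lemma A.2** (Gaussian Comparison). *Let $0<q<q'$ and $\theta\ge0$. Put*

$$
p=\theta\Big(q+\frac1q\Big),\quad p'=\theta\Big(q'+\frac1{q'}\Big),\quad \mu=\frac1{qq'}-1,\quad\kappa=1-\theta^2\mu,\quad\lambda=\frac{qq'}{q+q'}.
$$

*Suppose that $\mu\kappa\ge0$ and that $\delta^2=|u-u'|^2$, which equals $(q'-q)^2(1+\theta^2\mu^2)$. Then*

$$
A-A_*-\lambda\kappa\Big(q+\frac1q\Big)(r-r_*)\ \le\ A'-A_*'-\lambda\kappa\Big(q'+\frac1{q'}\Big)(r'-r_*').\tag{8}
$$

*Proof.* **The path.** For $z\in[q,q']$, define

$$
\ell=\frac{q+q'-z}{qq'},\quad s=z\ell,\quad y=z+\ell,\quad\nu=z+\theta^2y,\quad a=\lambda\mu\nu,\quad b=\lambda\kappa y.
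$$

Dots denote derivatives in $z$. We have $\dot\ell=-(1+\mu)$, $\dot y=-\mu$ and $\dot\nu=\kappa$. Also

$$
\lambda(y+\mu z)=1,\qquad a+b=1,\qquad\dot a=-\dot b=\lambda\mu\kappa\ge0,\qquad ab=\lambda\dot a\,\nu y.\tag{9}
$$

Let

$$
U_z=U+\frac{z-q}{q'-q}(U'-U),\qquad T_z=U_z+\sqrt s\,G.
$$

Within this proof, $r=I(U_z;T_z)/d$, $A=I(Y;T_z\mid C)/d$ and $B=r-A$ are functions of $z$. So are

$$
A_*=\tfrac12\log(\nu/z),\qquad B_*=\tfrac12\log(y/\ell),\qquad r_*=A_*+B_*=\tfrac12\log(\nu y/s).
$$

Since $s=1$ at both ends, all six functions take the unprimed values of the statement at $z=q$ and the primed values at $z=q'$. Set $\Psi=aA-bB=A-br$ and $\Psi_*=aA_*-bB_*$. Inequality (8) follows once we show $\dot\Psi\ge\dot\Psi_*$.

By (9),

$$
a\dot A_*=\frac{\lambda\mu(\kappa z-\nu)}{2z}=-\frac{1-\kappa}{2z},\qquad
b\dot B_*=\frac{\lambda\kappa((1+\mu)y-\mu\ell)}{2\ell}=\frac\kappa{2\ell}.
$$

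Therefore

$$
\dot\Psi_*=\dot a\,r_*-\frac{\kappa z+(1-\kappa)\ell}{2s}.\tag{10}
$$

**Derivatives of information.** For random vectors, write $\langle V_1,V_2\rangle=\mathbb E[V_1^\top V_2]/d$, with associated norm $\|\cdot\|$. Let $V=\dot U+\dot sG/(2\sqrt s)$, where $\dot U=(U'-U)/(q'-q)$.

Let $W$ be any variable such that $(W,U,U')$ is independent of $G$. The conditional density $\pi_z(t\mid W)$ of $T_z$ is a finite Gaussian mixture whose weights do not depend on $z$. Its means are bounded, and its variance stays in a compact subset of $(0,\infty)$. Hence $\log\pi_z$ and its first derivatives in $z$ and $t$ are $O(1+\|t\|_2^2)$, uniformly in $z$ and $W$.

We may therefore differentiate $h(T_z\mid W)=-\mathbb E\log\pi_z(T_z\mid W)$ under the expectation. We have

$$
\mathbb E[(\partial_z\log\pi_z)(T_z\mid W)]=0,\qquad \nabla\log\pi_z(T_z\mid W)=-\mathbb E[G\mid T_z,W]/\sqrt s.
$$

It follows that

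$$
\frac1d\,\partial_z\,h(T_z\mid W)=\frac{\langle V,\mathbb E[G\mid T_z,W]\rangle}{\sqrt s}.\tag{11}
$$

Decompose $G=N_0+N_1+N_2$, where

$$
N_0=\mathbb E[G\mid T_z],\qquad N_1=\mathbb E[G\mid T_z,C,Y]-\mathbb E[G\mid T_z,C].
$$

The three parts are sums of disjoint sets of martingale increments, so they are orthogonal. Thus $m_j=\|N_j\|^2=\langle G,N_j\rangle$ satisfy $m_0+m_1+m_2=1$. Applying (11) with $W$ constant, $C$, $(C,Y)$ and $(U,U')$ gives

$$
\dot A=-\langle V,N_1\rangle/\sqrt s,\qquad\dot B=-\langle V,N_2\rangle/\sqrt s.
$$

Let $M=aN_1-bN_2$ and $c=\langle M,G\rangle=am_1-bm_2$. Then

$$
\|M-cG\|^2=a^2m_1+b^2m_2-c^2=ab(1-m_0)+(a-b)c-c^2.
$$

Independence gives $\langle\dot U,G\rangle=0$, and the attack budget gives $\|\dot U\|^2\le1+\theta^2\mu^2$. Put $c_*=(a-b+\lambda\dot s)/2$. Young's inequality and $2c_*c-c^2\le c_*^2$ yield

$$
\begin{aligned}
\dot\Psi&=\dot a\,r-\frac{\langle\dot U,M-cG\rangle}{\sqrt s}-\frac{\dot s\,c}{2s}\\
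&\ge\dot a\,r-\frac\lambda2\|\dot U\|^2-\frac{\|M-cG\|^2+\lambda\dot s\,c}{2\lambda s}\\
&\ge\dot a\,r-\frac\lambda2(1+\theta^2\mu^2)-\frac{ab(1-m_0)+c_*^2}{2\lambda s}.
\end{aligned}\tag{12}
$$

**Stam's inequality.** A random vector $S$ in $\mathbb R^d$ with smooth density $\pi$ and finite second moment satisfies

$$
\mathbb E\|\nabla\log\pi(S)\|_2^2\ge d\exp\Big(-\frac2d\big[h(S)-h(G)\big]\Big)
$$

(Stam, 1959; Dembo et al., 1991). For $S=T_z$ this says $m_0\ge e^{-2r}$. By (9), $ab/(\lambda s)=\dot a\,e^{2r_*}$ and $\dot a\ge0$. Using $e^x\ge1+x$, we get

$$
\dot a\,r+\frac{ab\,m_0}{2\lambda s}\ge\dot a\Big(r+\tfrac12e^{2(r_*-r)}\Big)\ge\dot a\Big(r_*+\tfrac12\Big).
$$

Substituting into (12) gives

$$
\dot\Psi\ge\dot a\,r_*-\frac{\lambda^2s(1+\theta^2\mu^2)+\lambda\dot a(\nu y-s)+c_*^2}{2\lambda s}.\tag{13}
$$

It remains to simplify the numerator. From (9), $\lambda\dot s=2\lambda\ell-1$, so $c_*=\lambda\ell-b=\lambda((1-\kappa)\ell-\kappa z)$. Also $\nu y-s=z^2+\theta^2y^2$ and $\theta^2\mu=1-\kappa$. The numerator is thus $\lambda^2$ times

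$$
\begin{aligned}
&z\ell\big(1+(1-\kappa)\mu\big)+\kappa\mu z^2+\kappa(1-\kappa)(z+\ell)^2+\big((1-\kappa)\ell-\kappa z\big)^2\\
&\qquad=z\ell\big(1+(1-\kappa)\mu\big)+\kappa(1+\mu)z^2+(1-\kappa)\ell^2\\
&\qquad=\big(\kappa z+(1-\kappa)\ell\big)\big((1+\mu)z+\ell\big).
\end{aligned}
$$

The last factor is $1/\lambda$. Hence the right side of (13) equals (10). ∎

**Lemma A.3** (The Gaussian Range). *For $u,u'\in\mathbb R^2$ and a unit vector $\mathbf e$, let*

$$
F(\mathbf e)=r_*-r_*'-\frac12\log\frac{1+(u\cdot\mathbf e)^2}{1+(u'\cdot\mathbf e)^2}.
$$

*This equals $A_*-A_*'$ in orthonormal coordinates with $\mathbf e=(0,1)$. The range of $F$ is the interval with center $(r_*-r_*')/2$ and half-length $\omega/2$, where $\omega\ge0$ and*

$$
\cosh\omega=\cosh(r_*+r_*')-\tfrac12e^{-(r_*+r_*')}(u\cdot u')^2.
$$

*Proof.* The ratio in $F$ is the generalized Rayleigh quotient of $\mathrm{Id}+uu^\top$ and $\mathrm{Id}+u'u'^\top$. Its range is $[\Lambda_-,\Lambda_+]$, where $\Lambda_\pm>0$ are the roots of

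$$
\det\big(\mathrm{Id}+uu^\top-\Lambda(\mathrm{Id}+u'u'^\top)\big)=e^{2r_*'}\Lambda^2-\big(1+e^{2(r_*+r_*')}-(u\cdot u')^2\big)\Lambda+e^{2r_*}.
$$

The product of the roots shows that $\Lambda_\pm=e^{r_*-r_*'\pm\omega}$ for some $\omega\ge0$. Their sum gives the formula for $\cosh\omega$. ∎

*Proof of (7).* There are three steps.

**Step 1: bounds without compression.** Apply Lemma A.2 with $\theta=1$, $q=e^{-\gamma}/\sqrt2$ and $q'=e^\gamma/\sqrt2$. Here $\mu=1$, $\kappa=0$ and $|u-u'|=2\sinh\gamma=\delta$. Also $e^{2A_*}=2+2e^{2\gamma}$ and $e^{2A_*'}=2+2e^{-2\gamma}$.

Apply it again with $\theta=0$, $q=e^{-\gamma}$ and $q'=e^\gamma$. Here $\mu=0$, both weights in (8) equal $1$, and $B_*'-B_*=\gamma$. The two applications give

$$
A-A'\le\gamma,\qquad B'-B\le\gamma.\tag{14}
$$

The left side of (7) also equals $B'-B+(r-r')/2$. By (14) it is therefore at most $\gamma-|r-r'|/2$. This proves (7) in the second case of (2). Taking $Y$ constant in (14) and using symmetry also gives

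$$
|r-r'|\le\gamma.\tag{15}
$$

For the rest of the proof, assume $|P-P'|<\delta\sqrt{4+\delta^2}$.

**Step 2: a triangle inequality.** We claim that

$$
|\sqrt P-\sqrt{P'}|\le\delta.\tag{16}
$$

If not, then by symmetry we may choose $q$ with $\sqrt P<q<q'=q+\delta<\sqrt{P'}$. Then

$$
\delta\sqrt{4qq'+\delta^2}=q'^2-q^2<P'-P<\delta\sqrt{4+\delta^2},
$$

so $qq'<1$ and $\mu>0$. Apply Lemma A.2 with $\theta=0$ and $Y$ constant. All four $A$-terms vanish, $\kappa=1$, $r<r_*$ and $r'>r_*'$. The left side of (8) is then positive and its right side negative, a contradiction.

By (16), there are $u,u'\in\mathbb R^2$ with

$$
|u|^2=P,\qquad|u'|^2=P',\qquad2u\cdot u'=(P+P'-\delta^2)_+.\tag{17}
$$

For these vectors $r_*=r$, $r_*'=r'$ and $|u-u'|\le\delta$. Lemma A.3 shows that $w_d$ is well defined and equals $d\omega/2$.

**Step 3: the matched comparison.** If $P+P'\le\delta^2$, then $w_d=(R+R')/2$, and (7) follows from Lemma A.1. Suppose $P+P'>\delta^2$. We may assume that (16) is strict: otherwise, prove the bound for slightly larger $\delta$ and pass to the limit. Then $u,u'$ are linearly independent, $u\cdot u'>0$ and $|u-u'|=\delta$.

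Choose coordinates in which $\mathbf e=(0,1)$ maximizes $F$. The generalized eigenvector equation reads

$$
pq=\Lambda_-p'q',\qquad1+q^2=\Lambda_-(1+q'^2).
$$

Testing the quotient on a unit vector orthogonal to $u$ shows that $\Lambda_-<1$. Hence $|q|<|q'|$. Reflect the axes so that $q'>0$ and $p'\ge0$.

If $p'=0$, then $qq'=u\cdot u'>0$ and $pq=0$. This forces $p=0$, contradicting linear independence. So $p'>0$ and $pq>0$. Since $u\cdot u'>0$, both $p$ and $q$ are positive. Thus $u,u'$ have the form required in Lemma A.2, with

$$
\theta=\frac{pq}{1+q^2}=\frac{p'q'}{1+q'^2}.
$$

To check the sign of $\mu\kappa$, use

$$
P'-P=(q'^2-q^2)(1-2\theta^2\mu-\theta^2\mu^2),\qquad4+\delta^2=(q+q')^2(1+\theta^2\mu^2)+\frac{4\mu\kappa}{1+\mu}.
$$

These identities give

$$
\delta^2(4+\delta^2)-(P'-P)^2=4\mu\kappa\,(q'-q)^2\Big[\theta^2(1+\mu)(q+q')^2+\frac{1+\theta^2\mu^2}{1+\mu}\Big].
$$

The left side is positive by assumption. The bracket is positive because $1+\mu=1/(qq')$. Hence $\mu\kappa>0$.

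Lemma A.2 now applies with $r=r_*$ and $r'=r_*'$. It gives

$$
A-A'\le A_*-A_*'=\max F=\tfrac12(r-r')+\tfrac12\omega,
$$

which is (7). Summing over tokens with Lemma A.1 proves the theorem. ∎

### A.2 Proof of Corollary 3.2

Append zero coordinates to the embedding. The new feature coordinates are independent noise, so no mutual information changes.

As $d\to\infty$, we have $P=2R/d+O(d^{-2})$, the same for $P'$, and $\delta^2=2\rho/d$. The first case of (2) eventually applies, and

$$
\cosh\frac{2w_d}d=1+\frac{(R+R')^2-(R+R'-\rho)_+^2}{2d^2}+O(d^{-3}).
$$

Thus $w_d\to w_\infty$, which proves (4) token by token. Likewise, (16) yields $|\sqrt R-\sqrt{R'}|\le\sqrt\rho$.

We can therefore choose $v,v'\in\mathbb R^2$ with

$$
|v|^2=R,\qquad|v'|^2=R',\qquad2v\cdot v'=(R+R'-\rho)_+.\tag{18}
$$

They satisfy $|v-v'|\le\sqrt\rho$. Computing the trace and determinant shows that $vv^\top-v'v'^\top$ has eigenvalues $\frac12(R-R')\pm w_\infty$.

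For a unit vector $\mathbf e$, put $x=|v\cdot\mathbf e|\le\sqrt R$. Then

$$
(v\cdot\mathbf e)^2-(v'\cdot\mathbf e)^2\le x^2-(x-\sqrt\rho)_+^2\le R-(\sqrt R-\sqrt\rho)_+^2\le2\sqrt{\rho R}.
$$

This bounds the larger eigenvalue, and hence each summand in Lemma A.1. Combining it with (14) in the original dimension proves (5). The statement for $-\Delta$ follows by symmetry. ∎

### A.3 Proof of Theorem 3.3

Fix a token. Both $H(T\mid T')$ and $H(T'\mid T)$ lie in $[0,\log k]$, and their difference is $R-R'$. This gives $|R-R'|\le\log k$. Moreover,

$$
I(Y;T\mid C)-I(Y;T'\mid C)\le I(Y;T\mid T',C)\le H(T\mid T')\le\min\{R,\ \log k,\ \log k+R-R'\}.
$$

Subtracting $(R-R')/2$ turns the right side into the summand of (6). Symmetry and Lemma A.1 complete the proof. ∎

### A.4 Proof of Theorem 4.1

It suffices to treat $n=1$. For general $n$, take independent positions with disjoint vocabularies and let $Y$ be the tuple of their labels. The gaps then add.

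In each construction, a token records all the underlying discrete variables and a flag marking it as benign or adversarial. The label is then the same function of $X$ as of $X'$. The two supports are disjoint, so some classifier of sentences is correct on $X$ and wrong on $X'$. In (a) and (b) we take $\sigma=1$.

**(a)** Let $u=(p,q)$ and $u'=(p',q')$ satisfy $|u-u'|\le\delta$. Let $\xi,\zeta\in\mathbb R^d$ have independent coordinates, each a sum of $m$ independent uniform signs divided by $\sqrt m$. Set

$$
Y=\xi,\qquad U=p\xi+q\zeta,\qquad U'=p'\xi+q'\zeta.
$$

Then $\mathbb E\|U-U'\|_2^2=d|u-u'|^2\le\epsilon^2$.

As $m\to\infty$, we have $I(X;T)\to dr_*$ and $I(X;T\mid Y)\to dB_*$. Indeed, the Gaussian maximum entropy bound gives the upper limits. The central limit theorem and weak lower semicontinuity of mutual information give the lower limits. The same holds for the primed variables, so $\Delta\to d(A_*-A_*')$. Rotating $u,u'$ together realizes every value of $dF$ as a limit.

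In the first case of (2), the vectors (17) and Lemma A.3 finish the proof.

In the second case, assume by symmetry that $r'>r$. Take $u=(p,e^{-\gamma})$ and $u'=(p,e^\gamma)$. As $p$ ranges over $[0,\infty)$, the difference $r_*'-r_*$ ranges over $(0,\gamma]$. By (15), we may choose $p$ so that $r_*'-r_*=r'-r$. Since

$$
e^{2r_*'}-e^{2r_*}=2\sinh2\gamma=\delta\sqrt{4+\delta^2}\le e^{2r'}-e^{2r},
$$

we have $r_*\le r$. Also $dF((0,1))=d(r-r'+\gamma)$ is the upper endpoint in (3). The range of $dF$ is an interval centered at $(R-R')/2$, so it contains every allowed value.

It remains to raise both token informations by $d(r-r_*)$ without changing the gap. Let $J$ be independent of everything else, with finitely many integer values and $H(J)=d(r-r_*)$. Add $LJ$ to the first coordinate of both $U$ and $U'$. For fixed $m$, Fano's inequality gives $H(J\mid T)\to0$ as $L\to\infty$. Now

$$
I(X;T)=I(J;T)+I(X;T\mid J),\qquad0\le I(Y;T\mid J)-I(Y;T)\le H(J\mid T).
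$$

So in the limit $I(X;T)$ increases by $H(J)$ and $I(Y;T)$ is unchanged. The same holds for $T'$. A diagonal sequence in $(m,L)$ proves (a).

**(b)** Take $v=(p,q)$ and $v'=(p',q')$ as in (18). Let $\xi,\zeta$ be independent and uniform on $\{\pm1\}^m$, and set

$$
Y=\xi,\qquad U=\sqrt{2/m}\,(p\xi,q\zeta),\qquad U'=\sqrt{2/m}\,(p'\xi,q'\zeta).
$$

Then $\|U-U'\|_2^2=2|v-v'|^2\le\epsilon^2$ always. A uniform sign of amplitude $t$ in unit Gaussian noise carries $t^2/2+o(t^2)$ nats as $t\to0$ (Guo et al., 2005). So the token informations tend to $R$ and $R'$, and $\Delta\to p^2-p'^2$. Under rotations of $v,v'$, this limit takes every value between the eigenvalues $\frac12(R-R')\pm w_\infty$.

**(c)** Let $w$ be the summand of (6). Choose independent finite variables $J,S,S'$, with $S,S'\in\{1,\dots,k\}$, such that

$$
H(S)=w+\tfrac12(R-R'),\qquad H(S')=w-\tfrac12(R-R'),\qquad H(J)=\tfrac12(R+R')-w.
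$$

This is possible because the first two numbers lie in $[0,\log k]$ and the third is nonnegative.

Arrange the embeddings in clusters of $k$ points. Give each cluster diameter at most $\epsilon$, and keep distinct clusters, including those of different positions, more than $\epsilon$ apart. Let $T$ and $T'$ be points number $S$ and $S'$ of cluster $J$. Then $H(T)=R$ and $H(T')=R'$. The choices $Y=S$ and $Y=S'$ give $\Delta=H(S)$ and $\Delta=-H(S')$, the two endpoints. ∎

### A.5 Proof of Theorem 4.2

Take $\sigma=1$, and put $Q=nR$ and $D=\sqrt{2n\rho}=\sqrt n\,\epsilon$. We must show that

$$
\Gamma\asymp\min\{Q,\ D\sqrt Q,\ \log K,\ D\log K\}.
$$

**Upper bound.** The first two terms follow from (5), and the third from $I(Y;T)\le\log K$.

For the fourth, stack the embeddings into $U,U'\in\mathbb R^{nd}$. Let $T_\tau=U+\tau(U'-U)+G$, and let $\eta_\tau(y\mid t)$ be the posterior of $Y$ given $T_\tau=t$. The differentiation used for (11), followed by Gaussian integration by parts conditional on $(Y,U,U')$, gives

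$$
\partial_\tau I(Y;T_\tau)=\mathbb E\big[(U'-U)^\top\nabla_t\log\eta_\tau(Y\mid T_\tau)\big]=\mathbb E\big[(U'-U)^\top G\,\log\eta_\tau(Y\mid T_\tau)\big].
$$

The factor $(U'-U)^\top G$ has $L^2$ norm at most $D$. Since $\Pr(-\log\eta_\tau(Y\mid T_\tau)>x)\le Ke^{-x}$, the logarithm has $L^2$ norm at most $\log K+\sqrt2$. Cauchy–Schwarz and integration over $\tau\in[0,1]$ give $|\Delta|\le D(\log K+\sqrt2)$.

**Lower bound.** Let $S$ be a random unit vector with finitely many values, let $Y$ be a function of $S$, and put $\phi(\alpha)=I(Y;\alpha S+G)$. Give every token the benign embedding $\alpha S/\sqrt n$ and the adversarial embedding $\alpha'S/\sqrt n$.

The sum of the features is a sufficient statistic, so $\Delta=\phi(\alpha)-\phi(\alpha')$. Also $R_i\le\alpha^2/(2n)$. The instance is therefore admissible when $0\le\alpha'\le\alpha\le\sqrt{2Q}$ and $\alpha-\alpha'\le D$. Splitting an interval $[\alpha_-,\alpha_+]\subseteq[0,\sqrt{2Q}]$ into $\lceil(\alpha_+-\alpha_-)/D\rceil$ equal pieces shows that

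$$
\Gamma\ge\frac{\phi(\alpha_+)-\phi(\alpha_-)}2\,\min\Big\{1,\frac D{\alpha_+-\alpha_-}\Big\}.\tag{19}
$$

*Case 1: $\min\{Q,\log K\}\le200$.* Let $S=Y$ be a uniform sign, $\alpha_-=0$ and $\alpha_+=\min\{1,\sqrt Q\}$. Mutual information is concave in the signal-to-noise ratio (Guo et al., 2005), so $\phi(\alpha_+)\ge\alpha_+^2\phi(1)$. Then (19) gives $\Gamma\gtrsim\min\{\alpha_+^2,D\alpha_+\}$. In this case the target is at most $200$ times that minimum.

*Case 2: $\min\{Q,\log K\}>200$.* We use the decoding threshold of orthogonal signals (see Gallager, 1968), and prove the estimates we need. Let $M$ be the largest power of two with $\log M\le Q/4$. Let $K_0$ be the largest power of two not exceeding $\min\{K,M\}$, and put $L=\log K_0$. Then

$$
\log M\asymp Q,\qquad L\asymp\min\{Q,\log K\},\qquad L\ge49.
$$

Let $S$ be the $J$-th basis vector of $\mathbb R^M$, with $J$ uniform, and let $Y=J\bmod K_0$.

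Put $\alpha_+=\sqrt{2\log M}+8$, which is at most $\sqrt{2Q}$. Thresholding the coordinates at $\sqrt{2\log M}+4$ recovers $J$ with error probability at most $2e^{-8}$. Fano's inequality gives

$$
\phi(\alpha_+)\ge(1-2e^{-8})L-\log2\ge3L/4.
$$

Put $m=M/K_0$, $t=\sqrt{2\log m}$ and $\alpha_-=(t-4)_+$. We claim that $\phi(\alpha_-)\le L/4$. This is clear if $\alpha_-=0$. Otherwise, given $Y=y$, the likelihood ratio of the observation against pure noise $G$ is

$$
\mathcal L=\frac1m\sum_{j\equiv y\ (\mathrm{mod}\ K_0)}e^{\alpha_-G_j-\alpha_-^2/2}.
$$

Let $\widetilde{\mathcal L}$ keep only the terms with $G_j\le t$. Under pure noise,

$$
1\ge\mathbb E\widetilde{\mathcal L}=\Pr(G_1\le4)\ge1-e^{-8},\qquad\operatorname{Var}\widetilde{\mathcal L}\le m^{-1}e^{\alpha_-t-\alpha_-^2/2}=e^{-8}.
$$

The total variation distance from pure noise is therefore

$$
\mathbb E(1-\mathcal L)_+\le\mathbb E|1-\widetilde{\mathcal L}|\le e^{-8}+e^{-4}<0.02.
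$$

By maximal coupling conditional on $Y$, the observation agrees with probability at least $0.98$ with a standard Gaussian vector independent of $Y$. Reveal that vector, then the indicator of agreement, then the observation. The chain rule gives $\phi(\alpha_-)\le\log2+0.02L\le L/4$, as claimed.

Finally,

$$
\alpha_+-\alpha_-\le12+\sqrt{2\log M}-\sqrt{2\log M-2L}\le12+\frac{2L}{\sqrt{2\log M}}.
$$

Hence (19) gives $\Gamma\gtrsim\min\{L,DL,D\sqrt Q\}$. Since $L\asymp\min\{Q,\log K\}$ and $Q\ge\sqrt Q$, this is the required order. ∎
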